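\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\payoff}{\mathrm{payoff}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\thresh}{\mathrm{Th}}
\newcommand{\lval}{\mathit{val}^{\downarrow}}
\newcommand{\uval}{\mathit{val}^{\uparrow}}
\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Infinite-Duration Bidding Games with Partial Observation}
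\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidding game, two players move a token on a graph, and in each round an auction decides who moves. Under Richman bidding, the winner pays his bid to the loser. Known solutions assume that the token is visible. We study Richman bidding on finite arenas with probabilistic transitions, where each player observes only the outcomes of the biddings and a private signal. With the usual modes of moving, such games need not have a value, and approximating the optimal payoff is undecidable already for one player. We show that bidding overcomes both obstacles. Parity games with arbitrary signals have a value at all but countably many budgets, and the value can be computed up to any positive error in the payoff and in the budget. Neither error can be dropped. The same holds for the uniform value of mean-payoff games in which signals and actions are public. When such a game is strongly connected and starts in a known vertex, its value is the same for all positive budgets and equals that of the random-turn game. Everything rests on an exploration theorem: with a little extra budget, a player can modify any strategy so that it explores the graph, and for the duration of the exploration the opponent obtains no outcome that he could not obtain before.
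\end{abstract}

\section{Introduction}
Games on graphs are the standard model for a controller that operates in a hostile environment. A token marks the state of the system, the players move it forever, and the resulting path is judged by a qualitative or quantitative objective. A controller rarely sees the whole state, so one would like to solve games with {\em partial observation}, in which each player receives only signals about the position of the token.

The quantitative theory of these games is dominated by negative results. With one player, the game is a partially-observable Markov decision process (POMDP, for short), and no algorithm approximates the optimal reachability probability or the optimal mean payoff \cite{MHC03}. With two players, a mean-payoff game may have no value even if both players receive the same signals \cite{Zil16}. With private signals, this happens for very simple qualitative objectives.

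\begin{example}
The following game is folklore. The players alternate turns and observe nothing. Each has a button that he may press once. Player~1 wins iff he presses his button and Player~2 does not press later. This is a parity objective on a finite graph. Whichever randomized strategy one player announces, the other wins with probability close to $1$ by pressing late enough.\qed
\end{example}

Consequently, positive results for approximating values restrict the transitions or the signals, typically so that the game forgets its past or reveals its state \cite{BF+25,CLSZ26}. In this paper we leave the arena unrestricted and change the mode of moving.

In {\em Richman bidding} \cite{LLPU96,LLPSU99}, the players have budgets whose sum is $1$. They bid for every move, and the higher bidder pays his bid to the opponent and chooses an action. Avni, Henzinger, and Chonev \cite{AHC19} solved parity and mean-payoff bidding games with full observation. They found that parity is no harder than reachability in this mode. The reason is that in a bottom strongly-connected component (BSCC, for short), any positive budget suffices to draw the token to any vertex. They also showed that a strongly-connected mean-payoff game has the value of the {\em random-turn} game, in which a fair coin replaces the bidding.

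We ask whether bidding also simplifies games with partial observation. In our model, the winner's action determines a distribution over the next vertex and two private signals. The winner and the price of each bidding are public. As in \cite{AHC19}, both players choose from the same moves, so the effect of an action does not depend on who chose it. The strategies of \cite{AHC19} do not carry over, since a better-informed opponent can pay for the move only when it matters.

\begin{example}\label{ex:door}
Player~1 wants to walk through a door. In each round the door is open with probability $1/2$, and only Player~2 is told whether it is. The actions are {\em go} and {\em wait}, and Player~1 wins if {\em go} is executed while the door is open. Suppose that he has budget $B<1/2$ and plays deterministically. Player~2 can predict his bid. As long as he is the richer player, he slightly overbids and waits when the door is open, and bids $0$ when it is closed. Up to an arbitrarily small total error, Player~1's budget is then a martingale, so it reaches $1/2$ with probability at most about $2B$. Thus, no deterministic strategy guarantees more than $2B$. We will see that a randomized strategy wins almost surely for every $B>0$.\qed
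\end{example}

Our first main result is that {\em parity bidding games with arbitrary private signals have a value at all but countably many budgets, and the value can be approximated} (Theorem~\ref{thm:parity}). Given a finite game, a budget $B$, and $\eps>0$, we compute a number $p$ such that each player, if given $\eps$ more budget, guarantees $p$ up to an error of $\eps$. If we forbid the error in the budget, or the error in the probability, the problem becomes undecidable (Proposition~\ref{prop:tight}). Moreover, whether Player~1 wins almost surely with every positive budget is decidable in linear time and does not depend on the signals. For POMDPs, almost-sure parity is undecidable \cite{BBG08}.

Our second main result is the same statement for the uniform value of {\em mean-payoff bidding games with public signals and actions} (Theorem~\ref{thm:MP}). The weights need not be observed. This is the information structure of the counterexamples in \cite{MHC03,Zil16}. When the graph is strongly connected and the initial vertex is known, we recover the probabilistic connection of \cite{AHC19}: for all positive budgets, the value is that of the random-turn game (Theorem~\ref{thm:SCC}). For both classes of objectives and signals, we also show that random-turn games have computable values (Theorem~\ref{thm:RT}).

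The difficulty in partial-observation games is that a player may profit from postponing a decision for an unbounded time. We show that under bidding, either player can end the postponement at almost no cost (Theorem~\ref{thm:explore}). He follows a given strategy, but occasionally raises his bid to a tiny random {\em floor}. If the floor wins, he plays a random action and reports to the strategy that {\em the opponent} has moved. The opponent could have made that move, so the guarantee of the strategy remains intact, whatever the objective and the signals are. Exploration is prevented only if prices keep exceeding the floors. We rescale the bids so that the player earns a multiple of the square of every price, no matter who pays it. Since the total budget is $1$, prices cannot stay high for long. For mean-payoff games, we combine this with a structure theorem for beliefs, which supplies an effective substitute for BSCCs.

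\paragraph*{Related work on bidding games}
Bidding games with probabilistic transitions and a visible token are studied in \cite{AHIN19,AK+25}, where the latter approximates thresholds for reachability. Uncertainty about the opponent's budget, again with a visible token, is studied in \cite{AJZ23}. We are not aware of earlier results on bidding games with a hidden token. Our floors descend from the geometrically growing bids that force progress in \cite{LLPU96,LLPSU99,AHC19}. Forcing termination at a small cost is also the main step in proving that tug-of-war has a value \cite{PSSW09}, where the argument uses full observation and reversible moves. Earning the squares of the increments of a bounded process is a familiar device in game-theoretic probability \cite{SV01}. The budget-proportional bids in Lemma~\ref{lem:invariant} follow \cite{AJZ21}.

\paragraph*{Related work on partial observation}
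Qualitative questions for reachability and B\"uchi games with private signals are studied in \cite{BGG17}. With public signals, the uniform value is known to exist for blind games with commuting transitions \cite{Ven15}. It also exists under a Doeblin condition, and it can then be approximated if the parameters of the condition are computable \cite{CLSZ26}. A communication assumption makes values independent of the initial belief \cite{WC26}, and our Lemma~\ref{lem:rooted} is an observation of that kind. Low-rank limits of matrix products are a classical tool for hidden Markov chains \cite{Kai75,KR06}. There, a limit of rank one is assumed, whereas we allow any minimal rank.

\section{Preliminaries}
An {\em arena} is a tuple $\zug{V,A,S_1,S_2,\Delta,v_0}$. It consists of a set $V$ of vertices, a set $A$ of actions, sets $S_1$ and $S_2$ of signals, a finitely-supported distribution $\Delta(v,a)$ on $V\times S_1\times S_2$ for every $v\in V$ and $a\in A$, and an initial vertex $v_0$. The arena is known to both players. All sets are finite and all probabilities are rational, except that $V$ may be countable in Section~\ref{sec:explore}. The {\em graph} of the arena has an edge from $v$ to $v'$ if some action leads from $v$ to $v'$ with positive probability. A BSCC is a strongly-connected component of this graph that no edge leaves.

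\paragraph{Bidding for moving}
Player~1 starts with a budget $B\in[0,1]$ and Player~2 with $1-B$. In round $t\geq1$, the token is on $v_{t-1}$, and each player submits an action and a nonnegative real bid that does not exceed his budget. The higher bid wins, and Player~1 wins ties. The winner pays his bid, called the {\em price}, to the loser. His action $a$ is executed, which means that $\zug{v_t,s^1_t,s^2_t}$ is drawn from $\Delta(v_{t-1},a)$. Player~$i$ then learns the winner, the price, and $s^i_t$. In particular, the loser sees the action only if his signal reveals it. The games of \cite{AHC19} are the case in which transitions are deterministic and the signals reveal the vertex.

\paragraph{Strategies and plays}
A player's {\em view} is the sequence of winners, prices, and signals that he has received. A {\em strategy} is a Borel function that maps a private random seed and a view to a legal bid and an action. The two seeds are independent. We specify strategies only on views that can arise, and elsewhere they bid $0$. A pair of strategies induces a distribution on paths $v_0,v_1,\ldots$.

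\paragraph{Objectives and values}
A game $\G$ is an arena with one of the following objectives. Below, $f$ and $g$ range over the strategies of Players~1 and~2 with budgets $B$ and $1-B$.
\begin{enumerate}
\item In a {\em parity game}, every vertex has an integer index, and Player~1 wins iff the largest index that occurs infinitely often is odd. The lower and upper values are
\[\lval(B)=\sup_f\inf_g \Pr[\text{Player~1 wins}],\qquad \uval(B)=\inf_g\sup_f \Pr[\text{Player~1 wins}].\]
Taking the product with a deterministic parity automaton covers every $\omega$-regular objective.
\item In a {\em mean-payoff game}, every vertex has a rational weight $w(v)$, normalized to lie in $[0,1]$, and we call Players~1 and~2 Max and Min. Let $\payoff_N(f,g)=\Exp[\frac1N\sum_{t<N}w(v_t)]$. We use the {\em uniform} values, as is customary for games with signals:
\[\lval(B)=\sup_f\liminf_{N\to\infty}\inf_g\payoff_N(f,g),\qquad \uval(B)=\inf_g\limsup_{N\to\infty}\sup_f\payoff_N(f,g).\]
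\end{enumerate}
We have $\lval\leq\uval$. Both functions are nondecreasing, since a player can ignore surplus budget. The game {\em has a value at} $B$ if $\lval(B)=\uval(B)$.

\paragraph{Threshold budgets}
Already with full observation the value jumps as the budget varies, so we allow an error in both coordinates.

\begin{definition}\label{def:approx}
{\bf (Approximability)} A class of games is {\em approximable} if there is an algorithm that, given a game in the class and rationals $\eps\in(0,1/2]$ and $B\in[\eps,1-\eps]$, outputs a rational $p$ with
\[\uval(B-\eps)-\eps\ \leq\ p\ \leq\ \lval(B+\eps)+\eps.\]
\end{definition}

\begin{lemma}\label{lem:value}
Every game in an approximable class has a value at all but countably many budgets. Moreover, every $\mu\in[0,1]$ has a {\em threshold budget} $\thresh(\mu)$: if $B>\thresh(\mu)$ then $\lval(B)\geq\mu$, and if $B<\thresh(\mu)$ then $\uval(B)<\mu$.
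\end{lemma}
\begin{proof}
Let $B<B'$. Applying Definition~\ref{def:approx} at a rational between them and letting $\eps\to0$ gives $\uval(B)\leq\lval(B')$. Thus, the value exists at every interior continuity point of the monotone function $\lval$. The same inequality gives the second claim for $\thresh(\mu)=\inf\set{B:\lval(B)\geq\mu}$, where $\inf\emptyset=1$.
\end{proof}

\paragraph{Random-turn games}
The game $\RT(\G)$ has the arena and objective of $\G$, but the winner of each round is chosen by a public fair coin. There are no budgets or prices. Views, strategies, and values are defined as above.

\section{The Exploration Theorem}\label{sec:explore}
The results of this section do not refer to an objective. We allow $V$ to be countable, since we later apply them to an arena of beliefs.

\begin{definition}
{\bf (Accessible sets)} Let $L\geq1$ be an integer and $\delta\in(0,1]$. A set $F\subseteq V$ is {\em $(L,\delta)$-accessible} if there is a function $d:V\to\set{0,\ldots,L}$ with $F=d^{-1}(0)$ such that in every $v\notin F$, a uniformly random action decreases $d$ with probability at least $\delta$.
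\end{definition}

In a finite arena, a set that is reachable from every vertex is $(|V|,\delta)$-accessible, where $\delta$ is the least positive transition probability divided by $|A|$.

For $\eps\in(0,1/2]$, we fix the parameters
\begin{equation}\label{eq:params}
\theta=\frac{\eps^4\delta^L}{400L^2},\qquad \eta_L=\theta,\qquad \eta_{j-1}=\theta\eta_j^2\ \ (1\leq j\leq L),\qquad m=\Big\lceil\frac{\eps^2}{96L\eta_0}\Big\rceil,\qquad T=mL.
\end{equation}

\begin{theorem}\label{thm:explore}
Let $F$ be $(L,\delta)$-accessible, and let $f$ be a strategy of either player for an initial budget $B$ of that player. With an initial budget of at least $B+\eps$, he has a strategy $f'$ such that the following hold for every strategy $g'$ of his opponent.
\begin{enumerate}
\item The opponent has a strategy $g$ for the budget $1-B$ such that $v_0,\ldots,v_T$ has the same distribution under $\zug{f,g}$ and under $\zug{f',g'}$.
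\item Under $\zug{f',g'}$, one of $v_0,\ldots,v_T$ is in $F$ with probability at least $1-\eps$.
\item Under $\zug{f',g'}$, the player's budget almost surely stays at least $\eps/2$ for $T$ rounds.
\end{enumerate}
The strategy $f'$ depends only on $f$, $B$, $A$, $L$, $\delta$, and $\eps$.
\end{theorem}

We call the owner of $f$ the {\em explorer}. We call the play of $\zug{f',g'}$ {\em real} and the play of $\zug{f,g}$ {\em virtual}, and we construct them together.

\medskip\noindent{\bf The floors.}
Each round has a floor $\rho\geq0$ and a uniformly random action $a^*$, which are drawn independently of $f$, $g'$, and the transitions. We divide the $T$ rounds into $m$ blocks of length $L$. A block is {\em live} if the floors of all earlier blocks sum to at most $\eps/24$. If a block is live and its first $j-1$ rounds are {\em active}, then its $j$-th round is active with probability $q_j=\eta_{j-1}/\eta_j$. No other round is active. The floor of an active $j$-th round is uniform in $[\eta_j,2\eta_j]$, and all other floors are $0$.

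\begin{lemma}\label{lem:floors}
The floors sum to at most $\eps/12$. With probability at least $1-\eps/2$, all blocks are live.
\end{lemma}
\begin{proof}
The floors of one block sum to at most $2L\theta\leq\eps/24$, which gives the first claim. The $j$-th round of a live block is active with probability $q_1\cdots q_j=\eta_0/\eta_j$, so its expected floor is at most $2\eta_0$. The expected sum over the first $m-1$ blocks is thus at most $2L\eta_0(m-1)\leq\eps^2/48$. Markov's inequality gives the second claim.
\end{proof}

\noindent{\bf The two strategies.}
Let $\phi(x)=x+\eps x(1-x)$. This function is concave, fixes $0$ and $1$, and satisfies
\begin{equation}\label{eq:phi}
\phi(x+h)=\phi(x)+\phi'(x)h-\eps h^2.
\end{equation}
When the explorer's virtual budget is $X$, we convert virtual money to real money at the rate $\lambda=\phi'(X)\in[1/2,3/2]$. Consider a round in which $f$, given the virtual view, bids $b$, and $g'$, given the real view, bids $\lambda c$.

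The strategy $f'$ draws $\rho$ and $a^*$ privately and runs $f$. If $b<\rho$, it submits the bid $\lambda\rho$ and the action $a^*$. Otherwise, it submits $\lambda b$ and the action of $f$. If $b<\rho$ and the explorer wins, then $f'$ reports to $f$ that the opponent won at price $\rho$. In every other case, it reports the true winner and the true price divided by $\lambda$.

The strategy $g$ is the mirror image. It draws $\rho$ and $a^*$ privately and runs $g'$. If $c<\rho$, it submits the bid $\rho$ and the action $a^*$. Otherwise, it submits $c$ and the action of $g'$. If $c<\rho$ and it wins, then it reports to $g'$ that the explorer won at price $\lambda\rho$. In every other case, it reports the true winner and the true price multiplied by $\lambda$.

Both strategies pass on their signals unchanged. Both can compute $\lambda$, because $X$ is determined by $B$ and the virtual winners and prices.

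\begin{lemma}\label{lem:coupling}
The real and virtual plays can be coupled so that, almost surely, their paths coincide for $T$ rounds, all bids are legal, and the explorer's real budget stays at least $\eps/2$. Moreover, the squares of the virtual prices $\max\set{b,c,\rho}$ sum to at most $1/\eps$.
\end{lemma}
\begin{proof}
Use the same seeds for $f$ and $g'$, the same floors, and the same random actions in both plays. Let $R$ be the explorer's real budget, and call $D=R-\phi(X)$ his {\em surplus}. We prove by induction that after $t$ rounds the two paths agree, each of $f$ and $g'$ has received the same input in both plays, and
\begin{equation}\label{eq:surplus}
D\ \geq\ \frac{3\eps}{4}-3\sum_{i\leq t}\rho_i+\eps\sum_{i\leq t}h_i^2,
\end{equation}
where $\rho_i$ is the floor and $h_i$ is the change of $X$ in round $i$. This holds initially, since $\phi(B)\leq B+\eps/4$. By Lemma~\ref{lem:floors}, it implies $D\geq\eps/2+\eps\sum_{i\leq t} h_i^2$.

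We first check that the next bids are legal. Concavity gives $\lambda X\leq\phi(X)$ and $1-\phi(X)\leq\lambda(1-X)$. Hence, in the real play,
\[\lambda b\leq\lambda X\leq\phi(X)\leq R\qquad\text{and}\qquad\lambda\rho\leq\eps/8\leq D\leq R.\]
In the virtual play, we have
\[\lambda c\leq1-R\leq1-\phi(X)\leq\lambda(1-X)\qquad\text{and}\qquad\rho\leq D\leq1-\phi(X)\leq1-X.\]

Almost surely, a positive floor differs from $b$ and $c$. There are two cases.

If $\rho>\max\set{b,c}$, we say that the round is {\em exploring}. The explorer wins the real bidding at price $\lambda\rho$, the opponent wins the virtual bidding at price $\rho$, and $a^*$ is executed in both plays. Thus, $X$ increases by $h=\rho$ and $R$ decreases by $\lambda\rho$. By \eqref{eq:phi}, the surplus changes by $-2\lambda\rho+\eps h^2\geq-3\rho+\eps h^2$.

Otherwise, $\rho=0$ or $\rho<\max\set{b,c}$. The floor then raises at most a losing bid, which still loses. In both plays, the winner is the winner of $b$ against $c$, with the same resolution of a tie, and his original action is executed. Thus, $X$ changes by $h=\pm\max\set{b,c}$ and $R$ changes by $\lambda h$. By \eqref{eq:phi}, the surplus grows by $\eps h^2$.

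In both cases, what $f'$ reports is the outcome of the virtual bidding, and what $g$ reports is the outcome of the real one. The same action is executed in both plays, so we can use the same next vertex and signals. This completes the induction. The last two claims follow from $\eps/2+\eps\sum h_i^2\leq D\leq R\leq1$.
\end{proof}

\noindent{\bf Reaching $F$.}
As in Example~\ref{ex:door}, the opponent may know where the token is and outbid the floor exactly when it approaches $F$. The scales in \eqref{eq:params} are chosen so that this cannot happen often enough.

\begin{lemma}\label{lem:hit}
With probability at least $1-\eps$, the set $F$ is visited within $T$ rounds.
\end{lemma}
\begin{proof}
For $1\leq i\leq m$ and $0\leq j\leq L$, let $E_{i,j}$ be the event that
\begin{itemize}
\item block $i$ is live, and $F$ has not been visited when it starts,
\item its first $j$ rounds are active, and
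\item after these rounds, either $F$ has been visited or the token is on a vertex with $d\leq L-j$.
\end{itemize}
Let $e_j=\sum_i\Pr[E_{i,j}]$. On $E_{i,L}$, the first visit to $F$ occurs in block $i$, so $e_L\leq1$.

Consider the $j$-th round of block $i$, and condition on the earlier rounds and on the seeds of $f$ and $g'$. This determines $b$ and $c$. Suppose that $E_{i,j-1}$ holds and $\max\set{b,c}<\eta_j$. With probability $q_j$ the round is active, and then it is exploring. Hence, $E_{i,j}$ holds with probability at least $q_j\delta$. By Lemma~\ref{lem:coupling}, at most $1/(\eps\eta_j^2)$ rounds have $\max\set{b,c}\geq\eta_j$. Summing over the blocks gives
\[e_j\ \geq\ q_j\delta\Big(e_{j-1}-\frac{1}{\eps\eta_j^2}\Big),\qquad\text{that is,}\qquad \eta_{j-1}e_{j-1}\ \leq\ \frac{\eta_je_j}{\delta}+\frac{\theta}{\eps}.\]
Starting from $\eta_Le_L\leq\theta$, we obtain $\eta_0e_0\leq(L+1)\theta/(\eps\delta^L)\leq\eps^3/(200L)$.

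If all blocks are live and $F$ is not visited, then all $m$ events $E_{i,0}$ occur. The probability of this is at most $e_0/m\leq96\eps/200<\eps/2$. By Lemma~\ref{lem:floors}, the probability that some block is not live is at most $\eps/2$.
\end{proof}

Lemmas~\ref{lem:coupling} and~\ref{lem:hit} prove Theorem~\ref{thm:explore}. We use the theorem to reduce games that are decided upon entering $F$ to finite games. Given $\psi:F\to[0,1]$, let $Y=\psi(v)$ for the first vertex $v\in F$ among $v_0,\ldots,v_T$, and let $Y=0$ if there is none. For a rational $B\in[\eps,1-\eps]$, choose an integer $k\geq2T/\eps$ such that $kB$ is an integer. The {\em grid game} lasts $T$ rounds, starts with budgets $B$ and $1-B$, allows only multiples of $1/k$ as bids, and has payoff $Y$. It is a finite zero-sum game with perfect recall. It therefore has a value and optimal randomized strategies, which for rational $\psi$ can be computed in time polynomial in the size of the game tree \cite{KMS94}.

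\begin{proposition}\label{prop:stop}
Let $F$ be $(L,\delta)$-accessible, and let $p$ be the value of the grid game. With real-valued bids,
\begin{enumerate}
\item Player~1, with budget $B+\eps$, can guarantee $\Exp[Y]\geq p$, and
\item Player~2, with budget $1-B+\eps$, can guarantee both that $\Exp[Y]\leq p$ and that $F$ is visited within $T$ rounds with probability at least $1-\eps$.
\end{enumerate}
In both cases, the player's budget almost surely stays at least $\eps/2$ for $T$ rounds.
\end{proposition}
\begin{proof}
Player~1 follows an optimal grid strategy, and reports to it the winning bids of Player~2 rounded up to the grid. Rounding up does not change the winner, because Player~1 bids on the grid and wins ties. After $t$ rounds, his true budget exceeds his grid budget by at least $\eps-t/k\geq\eps/2$. So his bids are legal. The rounded bids of Player~2 are legal in the grid game, since his grid budget is a multiple of $1/k$ and is at least his true budget. Finally, Player~2 knows his own unrounded bids, so he can recover his true view from his grid view. Each of his strategies thus induces a grid strategy with the same distribution on paths, and $\Exp[Y]\geq p$.

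Player~2, with budget $1-B$, follows an optimal grid strategy and rounds the bids of Player~1 down. Again the winner is unchanged. His true budget is always at least his grid budget, so all bids are legal in both games. As above, he guarantees $\Exp[Y]\leq p$. Apply Theorem~\ref{thm:explore} to this strategy.
\end{proof}

\section{Qualitative Bidding Games}\label{sec:parity}
In this section the arena is finite, and we make no assumption on the signals.

\begin{theorem}\label{thm:parity}
Parity bidding games with arbitrary private signals are approximable in triply-exponential time. In particular, they have threshold budgets, and they have a value at all but countably many budgets.
\end{theorem}

We first show that a player needs no signals in order to sweep a BSCC.

\begin{lemma}\label{lem:sweep}
Suppose that $F$ is reachable from every vertex. With any positive budget, either player has a strategy under which $F$ is almost surely visited infinitely often. The strategy ignores the signals and does not depend on the initial vertex.
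\end{lemma}
\begin{proof}
Let $\eps_0\in(0,1/2]$ be at most the player's budget, and let $\eps_i=2^{-i}\eps_0$. He plays in phases $i=0,1,\ldots$, with fresh randomness in each. In phase $i$, he uses Theorem~\ref{thm:explore} with $\eps=\eps_i$, $B=0$, and the strategy $f$ that always submits the bid $0$ and a fixed action. The phase leaves him a budget of at least $\eps_{i+1}$, as the next phase requires. Conditioned on the past and on the opponent's seed, the phase starts in a fixed vertex against a fixed strategy, so it misses $F$ with probability at most $\eps_i$. By the Borel--Cantelli lemma, almost surely only finitely many phases miss $F$.
\end{proof}

We say that a BSCC is {\em winning} if its largest index is odd, and {\em losing} otherwise. Let $F^*$ contain one vertex of largest index from each BSCC. If either player uses Lemma~\ref{lem:sweep} for $F^*$, then almost surely the token enters a BSCC, and Player~1 wins iff that BSCC is winning. We say that such a player {\em sweeps}.

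\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $F$ be the union of the BSCCs, and let $\psi$ be $1$ on the winning ones and $0$ on the losing ones. The algorithm outputs the value $p$ of the grid game. Each player can follow his strategy from Proposition~\ref{prop:stop} for $T$ rounds and then sweep with his remaining budget. When Player~1 does so, he wins with probability at least $\Exp[Y]\geq p$. When Player~2 does so, Player~1 wins with probability at most $\Exp[Y]+\eps\leq p+\eps$. Hence, $\uval(B-\eps)-\eps\leq p\leq\lval(B+\eps)$.

Here $L=|V|$ and $\eta_0=\theta^{2^{L+1}-1}$, so $T$ and the least admissible $k$ are at most doubly exponential in the size of the input. The tree of the grid game has $(k|A||V||S_1||S_2|)^{O(T)}$ nodes, which gives the running time. The remaining claims follow from Lemma~\ref{lem:value}.
\end{proof}

We conclude with the qualitative question, for which we use the following {\em doubling strategy}. If Player~1 has at most $\kappa=2^{-(\ell+1)}$, then Player~2 wins the next $\ell$ biddings by bidding $2\kappa,4\kappa,\ldots,2^\ell\kappa$. Indeed, before the $i$-th of them Player~1 has at most $(2^i-1)\kappa$. Player~2 is left with a positive budget.

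\begin{corollary}
Player~1 wins a parity bidding game almost surely with every positive budget iff every BSCC that is reachable from $v_0$ is winning. This is decidable in linear time.
\end{corollary}
\begin{proof}
If the condition holds, Player~1 sweeps. Otherwise, some sequence of actions leads to a losing BSCC with positive probability. For small $B$, Player~2 executes it with the doubling strategy and then sweeps.
\end{proof}

\section{Mean-Payoff Bidding Games}\label{sec:MP}
An arena is {\em public} if the two players always receive the same signal, and this signal determines the executed action. Thus, there is one set $S$ of signals, which is partitioned into sets $S(a)$ for $a\in A$. We prove two theorems.

\begin{theorem}\label{thm:MP}
Mean-payoff bidding games on public arenas are approximable. In particular, they have threshold budgets, and they have a uniform value at all but countably many budgets.
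\end{theorem}

\begin{theorem}\label{thm:SCC}
Let $\G$ be a mean-payoff bidding game on a public arena whose graph is strongly connected. Then $\G$ has a uniform value at every $B\in(0,1)$. The value depends neither on $B$ nor on the initial vertex, and it equals the uniform value of $\RT(\G)$.
\end{theorem}

The first theorem does not follow from the second by decomposing the graph. The players may not know which BSCC the token has entered or where in it the token is, and this uncertainty may persist and affect the payoff. We decompose the space of beliefs instead.

\subsection{Strategies in invariant sets of beliefs}
For $s\in S(a)$, let $M_s(v,v')$ be the probability that action $a$ in $v$ leads to $v'$ and emits $s$. For a word $u=s_1\cdots s_t$, let $M_u=M_{s_1}\cdots M_{s_t}$. A {\em belief} is a distribution on $V$, written as a row vector. We write $\mathbf{1}_v$ for the belief concentrated on $v$, and $\|\cdot\|$ for the $\ell_1$ norm. When $xM_u\neq0$, let $x\cdot u=xM_u/\|xM_u\|$.

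Suppose that the token is initially distributed according to $x$. The two seeds and the signals determine all bids and actions. Hence, conditioned on the seeds and on the signal sequence $u$, the token is distributed according to $x\cdot u$. We can therefore view the game as played on the {\em belief arena}: in a belief $x$, action $a$ emits $s\in S(a)$ with probability $\|xM_s\|$ and leads to $x\cdot s$. The weight of $x$ is $w(x)=\sum_vx(v)w(v)$. The strategies and the numbers $\payoff_N$ are the same in both arenas.

The {\em orbit} of $x$ is the set of all beliefs $x\cdot u$. A set of beliefs is {\em invariant} if it contains the orbits of its points. The closure of an invariant set is invariant, because $x\mapsto x\cdot s$ is continuous on its domain, which is open.

For nonnegative vectors $x$, define $U_0(x)=0$ and
\[Q_n(x,a)=\sum_{s\in S(a)}U_{n-1}(xM_s),\qquad U_n(x)=w(x)+\tfrac12\Big(\max_aQ_n(x,a)+\min_aQ_n(x,a)\Big).\]
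These functions are positively homogeneous and piecewise linear. By backward induction, for a belief $x$, the number $U_n(x)$ is the value of the $n$-round random-turn game whose payoff is the sum of the weights. Let $\MP_n=U_n/n$. Since $\sum_{s\in S(a)}\|(x-y)M_s\|\leq\|x-y\|$, induction gives
\begin{equation}\label{eq:lip}
|\MP_n(x)-\MP_n(y)|\leq\|x-y\|.
\end{equation}

\begin{lemma}\label{lem:invariant}
Let $K$ be invariant, $x\in K$, $n\geq1$, and $\eps\in(0,1/2]$. Suppose that the initial belief is $y$. With a budget of at least $\beta>0$, Max has a strategy that guarantees, for all $N$,
\[\payoff_N\ \geq\ \inf_K\MP_n-\|x-y\|-\eps-O(1/N).\]
With a budget of at least $\beta$, Min can similarly guarantee $\payoff_N\leq\sup_K\MP_n+\|x-y\|+\eps+O(1/N)$. The hidden constants depend only on $n$, $\eps$, and $\beta$. The same guarantees are available in $\RT(\G)$.
\end{lemma}
\begin{proof}
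Assume first that $y=x$. Max divides the rounds into periods of length $n$. Suppose that $j$ rounds remain in the period and the belief is $x'$. Define the {\em strength}
\[\St=\tfrac12\big(\max_aQ_j(x',a)-\min_aQ_j(x',a)\big)\in[0,n].\]
Let $\alpha=\eps/n^2$. Max bids the fraction $\alpha\St\leq1/2$ of his budget and submits a maximizing action. Let $\xi=1$ if he wins and $\xi=-1$ otherwise. The executed action $a$ satisfies
\[w(x')+Q_j(x',a)\ \geq\ U_j(x')+\xi\St,\]
and $Q_j(x',a)$ is the conditional expectation of $U_{j-1}$ at the next belief. Every period starts in $K$. Summing over $N$ rounds, where $n$ divides $N$, we get
\[N\cdot\payoff_N\ \geq\ N\inf_K\MP_n+\Exp\Big[\sum_{t\leq N}\xi_t\St_t\Big].\]
In round $t$, Max's budget is multiplied by at least $1-\alpha\xi_t\St_t$. It never exceeds $1$, and $\ln(1-r)\geq-r-r^2$ for $|r|\leq1/2$. Therefore,
\[0\ \geq\ \ln\beta-\alpha\sum_{t\leq N}\xi_t\St_t-\alpha^2n^2N,\qquad\text{so}\qquad\sum_{t\leq N}\xi_t\St_t\ \geq\ -\eps N-\frac{\ln(1/\beta)}{\alpha}.\]
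An incomplete period costs at most $n$ in total weight. This proves the bound for $y=x$. In $\RT(\G)$, the same actions give the bound, because there $\Exp[\xi_t\St_t]=0$.

For $y\neq x$, Max uses the same strategy, and bids $0$ once the signals become impossible under $x$. For fixed strategies, $\payoff_N$ is a linear function of the initial belief with coefficients in $[0,1]$, so it changes by at most $\|x-y\|$. The proof did not use the tie-breaking rule, and the claim for Min follows by replacing $w$ with $1-w$.
\end{proof}

The lemma is useful when $\MP_n$ is almost constant on $K$. To obtain such sets, we need a uniform version of reachability.

\begin{lemma}\label{lem:compact}
Let $K$ be closed and invariant, and let $\Omega_1\subseteq\Omega_2\subseteq\cdots$ be open sets of beliefs whose union meets the orbit of every point of $K$. Then there is $L$ such that
\begin{equation}\label{eq:reach}
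\text{every $x\in K$ has a word $u$ with $|u|\leq L$, $\|xM_u\|>1/L$, and $x\cdot u\in\Omega_L$.}
\end{equation}
Whenever \eqref{eq:reach} holds, there is $d:K\to\set{0,\ldots,L}$ that vanishes exactly on $K\cap\Omega_L$ and that, in every other point, some action decreases with probability at least $1/L$.
\end{lemma}
\begin{proof}
The beliefs that have such a word form an open set that grows with $L$. These sets cover the compact set $K$, so one of them contains it. Each step of such a word has conditional probability at least $1/L$. Let $d(x)$ be the least number of steps with this property that lead from $x$ to $\Omega_L$.
\end{proof}

A nonempty closed invariant set $K$ is {\em rooted} if some belief $z$, its {\em root}, lies in the closure of the orbit of every point of $K$.

\begin{lemma}\label{lem:rooted}
If $K$ is rooted, then $\max_K\MP_n-\min_K\MP_n\to0$ as $n\to\infty$.
\end{lemma}
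\begin{proof}
Apply Lemma~\ref{lem:compact} with every $\Omega_L$ equal to the open $\eps$-ball around the root $z$. In the random-turn game, either player can reach this ball from any point of $K$ within $L$ rounds with probability at least $(2L)^{-L}$. So he can reach it at a time $\tau$ with $\Exp[\tau]\leq L(2L)^L$, and play optimally for the remaining $n-\tau$ rounds. For $y$ in the ball and $\tau\leq n$, we have $U_n(y)-\tau\leq U_{n-\tau}(y)\leq U_n(y)$, and \eqref{eq:lip} gives $|U_n(y)-U_n(z)|\leq\eps n$. Conditioned on the play up to $\tau$, Max thus gets at least $U_n(z)-\eps n-\tau$, and Min pays at most $U_n(z)+\eps n+\tau$. Both bounds are trivial when $\tau>n$. Hence, $|\MP_n(x)-\MP_n(z)|\leq\eps+L(2L)^L/n$ for all $x\in K$.
\end{proof}

\subsection{Rooted sets with finite descriptions}
Closures of orbits can be fractal, so an algorithm cannot work with them directly. Call a set of beliefs {\em flat} if it consists of the beliefs that lie in some finite union of linear subspaces. We construct rooted sets that are flat.

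Let $W\subseteq V$ be a nonempty set that no edge leaves, and restrict all matrices and vectors to $W$. Let $\T$ be the closure of $\set{tM_u:t\geq0,\ u\in S^*}$. It is a semigroup of nonnegative matrices. By continuity, for every belief $y$ on $W$ and every $H\in\T$,
\begin{equation}\label{eq:closure}
\text{if $yH\neq0$, then $yH/\|yH\|$ lies in the closure of the orbit of $y$.}
\end{equation}
Fix a nonzero $P\in\T$ of minimal rank. Let $I$ be its row space, and let $C$ be the cone of nonnegative vectors in $I$. The cone $C$ is polyhedral, contains no line, and spans $I$. It thus has finitely many extreme rays, and they span $I$.

We say that $P$ {\em covers} $W$ if every vertex of $W$ has a path to a vertex whose row in $P$ is nonzero. In that case, every belief $y$ on $W$ has a word $u$ with $yM_uP\neq0$.

\begin{lemma}\label{lem:group}
If $P$ covers $W$, then there is a finite group $\Gamma$ of linear automorphisms of $I$, each of which maps $C$ onto $C$, with the following properties.
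\begin{enumerate}
\item For every word $u$, the map $x\mapsto xM_uP$ on $I$ is a nonnegative multiple of an element of $\Gamma$.
\item For every belief $x\in C$ and every $\gamma\in\Gamma$, the belief $\gamma(x)/\|\gamma(x)\|$ lies in the closure of the orbit of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{H}$ be the closure of the set of maps $x\mapsto xHP$ from $I$ to $I$, where $H\in\T$. It is closed under composition and nonnegative scaling, and its elements map $C$ into $C$. It has a nonzero element, since $P$ covers $W$.

Let $\gamma\in\mathcal{H}$, and apply $\gamma$ to every row of $P$. The resulting matrix has the same rank as $\gamma$. It is a limit of matrices $PHP$, so it belongs to $\T$. By the minimality of the rank of $P$, the map $\gamma$ is zero or invertible.

Let $\Gamma=\set{\gamma\in\mathcal{H}:|\det\gamma|=1}$. It is closed under composition. It is compact, being the image of the elements of norm $1$ in $\mathcal{H}$ under $\gamma\mapsto\gamma/|\det\gamma|^{1/\dim I}$. It is a group: if $\gamma^{n_i}$ converges and $n_{i+1}\geq n_i+2$, then $\gamma^{n_{i+1}-n_i-1}$ converges to $\gamma^{-1}$. Hence, $\Gamma$ maps $C$ onto itself and permutes its extreme rays. An element that fixes every extreme ray scales each by a positive factor. These factors are $1$, since the positive and negative powers of the element are bounded, so the element is the identity. Thus, $\Gamma$ is finite. The first property holds by construction, and the second follows from \eqref{eq:closure} by taking limits.
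\end{proof}

For a belief $z\in C$, let $\Lambda_z$ be the union of the finitely many lines spanned by $\gamma(z)$, for $\gamma\in\Gamma$. Define
\[K_z=\set{y\text{ a belief on }W:\ yM_uP\in\Lambda_z\text{ for every word }u}.\]

\begin{lemma}\label{lem:flat}
If $P$ covers $W$, then $K_z$ contains $z$, is rooted, and is flat.
\end{lemma}
\begin{proof}
The set is closed and invariant by definition, and it contains $z$ by Lemma~\ref{lem:group}(1). Let $y\in K_z$, and choose $u$ with $yM_uP\neq0$. This vector is a positive multiple of some $\gamma(z)$. By \eqref{eq:closure}, the closure of the orbit of $y$ contains $\gamma(z)/\|\gamma(z)\|$. By Lemma~\ref{lem:group}(2), applied to $\gamma^{-1}$, it also contains $z$. So $z$ is a root.

For each $u$, the condition $yM_uP\in\Lambda_z$ defines a finite union of linear subspaces, and in particular an algebraic set. By Hilbert's basis theorem, the intersection over all $u$ equals the intersection over finitely many. Such an intersection is again a finite union of linear subspaces.
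\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SCC}]
Take $W=V$. By strong connectivity, $P$ covers $W$. Choose a belief $z$ on an extreme ray of $C$. We claim that $\mathbf{1}_v\in K_z$ for every $v\in V$. By strong connectivity, there is a word $u_0$ such that $zM_{u_0}=t\mathbf{1}_v+y$ with $t>0$ and $y\geq0$. For every word $u$,
\[zM_{u_0u}P\ =\ t\,\mathbf{1}_vM_uP+yM_uP.\]
The left side is a nonnegative multiple of some $\gamma(z)$, so it lies on an extreme ray of $C$. Both summands on the right are in $C$, so they lie on that ray too. Thus, $\mathbf{1}_vM_uP\in\Lambda_z$, which proves the claim.

By Lemma~\ref{lem:invariant}, for every initial vertex, every $B\in(0,1)$, and every $n$, we have
\[\min_{K_z}\MP_n\ \leq\ \lval(B)\ \leq\ \uval(B)\ \leq\ \max_{K_z}\MP_n.\]
The lower and upper values of $\RT(\G)$ lie in the same interval. By Lemmas~\ref{lem:rooted} and~\ref{lem:flat}, its length tends to $0$.
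\end{proof}

\subsection{General graphs}
A {\em minimal set} is a nonempty closed invariant set of beliefs that has no proper subset of this kind. These sets are the counterparts of BSCCs. By compactness and Zorn's lemma, the closure of every orbit contains one. There may be uncountably many of them.

\begin{lemma}\label{lem:minimal}
Every minimal set $K$ is contained in a flat rooted set.
\end{lemma}
\begin{proof}
Let $W$ be the union of the supports of the beliefs in $K$. By invariance, no edge leaves $W$. Choose $P$ for $W$ as above. Some $x\in K$ gives positive probability to a vertex with a nonzero row in $P$. By \eqref{eq:closure}, the belief $z=xP/\|xP\|$ is in $K\cap C$.

We show that $P$ covers $W$. Let $Z\subseteq W$ be the set of vertices with no path to a nonzero row. No edge leaves $Z$. Hence, under any action in a belief $y$, the expected mass of $Z$ in the next belief equals $y(Z)$ plus the probability that the token moves from $W\setminus Z$ into $Z$. It follows that the beliefs that maximize $y(Z)$ over $K$ form a closed invariant set. By minimality, $y(Z)$ is constant on $K$. The same identity now shows that no edge leads from $W\setminus Z$ to $Z$. Thus, $P$ vanishes on $(W\setminus Z)\times Z$. Its rows in $Z$ vanish by definition, so $z(Z)=0$. Therefore, $y(Z)=0$ for all $y\in K$, and $Z$ is empty.

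By Lemma~\ref{lem:flat}, the set $K_z$ is flat and rooted. Its intersection with $K$ is closed and invariant and contains $z$, so it equals $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MP}]
Fix $\eps$ and $B$. Call a belief $y$ {\em $L$-settled} if there are $1\leq n\leq L$ and an invariant flat set $K$, defined by at most $L$ subspaces, such that
\[\|x-y\|<\eps\ \text{ for some }x\in K\qquad\text{and}\qquad\max_K\MP_n-\min_K\MP_n\leq\eps.\]
The set $\Omega_L$ of $L$-settled beliefs is open and grows with $L$. By Lemmas~\ref{lem:rooted} and~\ref{lem:minimal}, every minimal set is contained in some $\Omega_L$. So the open set $\bigcup_L\Omega_L$ meets the closure of every orbit, and hence every orbit. By Lemma~\ref{lem:compact}, condition \eqref{eq:reach} holds on the set of all beliefs for some $L$.

We can find such an $L$. A subspace is the kernel of a real $|V|\times|V|$ matrix, and it suffices to check invariance for single signals. Thus, for each fixed $L$, both membership in $\Omega_L$ and condition \eqref{eq:reach} are expressible in the first-order theory of the reals, which is decidable \cite{Tar51}. We try $L=1,2,\ldots$ until \eqref{eq:reach} holds.

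Consider the belief arena on the orbit of $\mathbf{1}_{v_0}$, which is a countable set of rational beliefs. Its set $F$ of $L$-settled beliefs is decidable, and it is $(L,1/(L|A|))$-accessible by Lemma~\ref{lem:compact}. For $y\in F$, let $\psi(y)=\MP_n(y)$, where $n$ is the least number witnessing that $y$ is $L$-settled. This is a computable rational. We can therefore compute the value $p$ of the grid game for $F$ and $\psi$.

Let $y\in F$, and let $K$ be a witnessing set for this $n$. By \eqref{eq:lip}, the function $\MP_n$ is within $2\eps$ of $\psi(y)$ on all of $K$. By Lemma~\ref{lem:invariant}, a player with budget at least $\eps/2$ in the belief $y$ guarantees $\psi(y)$ up to an error of $4\eps+O(1/N)$. The hidden constant does not depend on $y$, since $n\leq L$.

Each player follows his strategy from Proposition~\ref{prop:stop}. If $F$ is reached within $T$ rounds, he switches at that moment to the strategy just described. Switching does not affect the distribution of $Y$, and the rounds before it change $\payoff_N$ by at most $T/N$. If $F$ is not reached, we bound the payoff by $0$ for Max and by $1$ for Min. We obtain
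\[\lval(B+\eps)\geq p-4\eps\qquad\text{and}\qquad\uval(B-\eps)\leq p+5\eps.\]
By monotonicity, running the algorithm with $\eps/5$ meets Definition~\ref{def:approx}. The remaining claims follow from Lemma~\ref{lem:value}.
\end{proof}

\section{Remarks}
\subsection{Both errors are necessary}
For a probabilistic finite automaton over an alphabet $\Sigma$, let $\acc(u)$ be the probability of accepting the word $u$, and let $\nu=\sup_u\acc(u)$. It is undecidable whether $\nu>3/4$ or $\nu\leq1/4$, even under the promise that one of the two holds \cite{MHC03}.

\begin{proposition}\label{prop:tight}
The following hold on public arenas, for both parity and mean-payoff games.
\begin{enumerate}
\item No algorithm computes the value at the budget $1/2$ up to an error of $1/5$, even for games that have a value there.
\item It is undecidable whether the value at the budget $3/4$ exceeds $1/2$, even for games whose value exists and is constant on $[1/2,1]$.
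\end{enumerate}
\end{proposition}
\begin{proof}
Both arenas contain the states of the automaton and two sinks $t_1$ and $t_2$. In each, we describe a qualitative objective that is expressible as a parity condition, and weights that yield the same value.

(1) The actions are the letters and {\em stop}, and the signal reveals only the action. In a new initial vertex, {\em stop} leads to $t_2$ and every letter leads to the initial state of the automaton. In the automaton, letters act as usual, and {\em stop} leads to $t_2$ from an accepting state and to $t_1$ otherwise. Player~2 wins iff $t_2$ is reached. The weight is $0$ in $t_2$ and $1$ elsewhere.

Player~1 can bid $1/2$ and enter the automaton. Given the seeds, the sequence of actions is fixed, so $t_2$ is then reached with probability at most $\nu$. Conversely, Player~2 can bid $1/2$ with {\em stop}. If he loses, he owns the whole budget, and the doubling strategy lets him execute any word followed by {\em stop}. So the value is $1-\nu$.

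(2) The token starts in the initial state of the automaton. Regardless of the action, a uniformly random element of $\Sigma\cup\set{\text{end}}$ is drawn and announced. A letter is applied to the automaton, and ``end'' leads to a copy of the current state. In that copy, the action {\em test} leads to $t_1$ if the state is accepting and to $t_2$ otherwise. The only other action, {\em toss}, leads to each sink with probability $1/2$. Player~1 wins iff $t_1$ is reached. The weight is $1$ in $t_1$ and $0$ elsewhere.

With $B\geq1/2$, Player~1 bids $0$ until ``end'' and then wins the one bidding that matters. So the value is $\Exp[\max\set{1/2,\acc(u)}]$, where $u$ is the announced word. Every word has positive probability, so the value exceeds $1/2$ iff $\nu>1/2$.
\end{proof}

\subsection{Random-turn games}
Attributing one's own exploration to the opponent also works when a coin chooses the mover. The cost is then measured in statistical distance instead of money.

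\begin{theorem}\label{thm:RT}
Let $\G$ be a parity game with arbitrary signals or a mean-payoff game on a public arena. Then $\RT(\G)$ has a value, which can be computed to any given precision.
\end{theorem}
\begin{proof}
We prove Items~1 and~2 of Theorem~\ref{thm:explore} for random-turn games, with a new horizon $T$, and with the distributions in Item~1 at total-variation distance at most $\eps$. Let
\[\theta=\frac{\eps^3\delta^L}{8L},\qquad r_j=\theta^{2^{L-j}},\qquad\Pi=r_1\cdots r_L,\qquad m=\Big\lceil\frac{1}{\eps\Pi\delta^L}\Big\rceil,\qquad T=mL.\]
Note that $r_j=\theta\,r_{j+1}\cdots r_L$. In the $j$-th round of a block of length $L$, let $r=r_j$ if all earlier rounds of the block were exploring, and let $r=0$ otherwise.

When the explorer wins the toss, $f'$ explores with probability $2r$: it plays a uniformly random action and reports to $f$ that the opponent won. Otherwise, it follows $f$ and reports truthfully. The strategy $g$ is obtained from $g'$ in the same way, with the roles reversed. In both plays, a round has one of three types: $f$ chooses the action, $g'$ chooses the action, or the round is exploring. Given the sequence of types, the path has the same distribution in both plays.

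The three types have probabilities $(\frac12-r,\frac12,r)$ in the real play and $(\frac12,\frac12-r,r)$ in the virtual one. The relative entropy of these two distributions is $-r\ln(1-2r)\leq4r^2$. By the chain rule, the relative entropy of the two sequences of types is at most
\[m\sum_{j=1}^L r_1\cdots r_{j-1}\cdot4r_j^2\ =\ 4mL\theta\Pi\ \leq\ \eps^2.\]
Pinsker's inequality gives Item~1. Whatever happened before it, a block visits $F$ with probability at least $\Pi\delta^L$. So $F$ is missed with probability at most $e^{-1/\eps}\leq\eps$, which gives Item~2.

The $T$-round random-turn game with payoff $Y$ is finite, and it replaces the grid game. Proposition~\ref{prop:stop} then holds without budgets and with $\Exp[Y]\leq p+\eps$ for Player~2. A player sweeps by always choosing uniformly random actions, and Lemma~\ref{lem:invariant} already covers random-turn games. The proofs of Theorems~\ref{thm:parity} and~\ref{thm:MP} now compute a number $p$ with $p-4\eps\leq\lval\leq\uval\leq p+6\eps$.
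\end{proof}

\section{Discussion and Future Directions}
We showed that under Richman bidding, parity games with arbitrary signals and mean-payoff games with public signals have values at all but countably many budgets, and that these values can be approximated. The proofs use two features of bidding. Any move of one player could have been a move of the other, and a small surplus bounds the sum of the squared prices. A POMDP is the boundary case $B=1$, in which Player~1 wins every bidding for free. In this sense, the undecidability of approximation for POMDPs reflects a discontinuity at one budget.

Several questions remain. We do not treat mean-payoff games with private signals. When both players have private information, the uniform value can fail to exist in classical repeated games \cite{AM95}, so the case of one fully-informed player is the natural next step. Our mean-payoff results concern expected averages, and we leave open the expectation of the pathwise $\liminf$. The parity algorithm takes triply-exponential time, we prove no matching lower bound, and we give no bound on the running time of the mean-payoff algorithm. Finally, the exploration theorem uses the fact that the price is paid to the opponent. It would be interesting to know which other bidding mechanisms admit such a theorem.

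\small
\begin{thebibliography}{99}
\bibitem{AM95} R.~J. Aumann and M.~Maschler. {\em Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{AHC19} G.~Avni, T.~A. Henzinger, and V.~Chonev. Infinite-duration bidding games. {\em J. ACM}, 66(4):31:1--31:29, 2019. arXiv:1705.01433.
\bibitem{AHIN19} G.~Avni, T.~A. Henzinger, R.~Ibsen-Jensen, and P.~Novotn\'y. Bidding games on Markov decision processes. In {\em Proc. RP}, 2019.
\bibitem{AJZ21} G.~Avni, I.~Jecker, and \DJ.~\v{Z}ikeli\'c. Infinite-duration all-pay bidding games. In {\em Proc. SODA}, 2021.
\bibitem{AJZ23} G.~Avni, I.~Jecker, and \DJ.~\v{Z}ikeli\'c. Bidding graph games with partially-observable budgets. In {\em Proc. AAAI}, 2023.
\bibitem{AK+25} G.~Avni, M.~Kure\v{c}ka, K.~Mallik, P.~Novotn\'y, and S.~Sadhukhan. Bidding games on Markov decision processes with quantitative reachability objectives. In {\em Proc. AAMAS}, 2025.
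\bibitem{BBG08} C.~Baier, N.~Bertrand, and M.~Gr\"o{\ss}er. On decision problems for probabilistic B\"uchi automata. In {\em Proc. FoSSaCS}, 2008.
\bibitem{BF+25} M.~Belly, N.~Fijalkow, H.~Gimbert, F.~Horn, G.~A. P\'erez, and P.~Vandenhove. Revelations: A decidable class of POMDPs with omega-regular objectives. In {\em Proc. AAAI}, 2025.
\bibitem{BGG17} N.~Bertrand, B.~Genest, and H.~Gimbert. Qualitative determinacy and decidability of stochastic games with signals. {\em J. ACM}, 64(5), 2017.
\bibitem{CLSZ26} K.~Chatterjee, D.~Lurie, R.~Saona, and B.~Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
\bibitem{Kai75} T.~Kaijser. A limit theorem for partially observed Markov chains. {\em Ann. Probab.}, 3(4), 1975.
\bibitem{KR06} F.~Kochman and J.~Reeds. A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains. {\em Ann. Appl. Probab.}, 16(4), 2006.
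\bibitem{KMS94} D.~Koller, N.~Megiddo, and B.~von Stengel. Fast algorithms for finding randomized strategies in game trees. In {\em Proc. STOC}, 1994.
\bibitem{LLPSU99} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, and D.~H. Ullman. Combinatorial games under auction play. {\em Games and Economic Behavior}, 27(2):229--264, 1999.
\bibitem{LLPU96} A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, and D.~Ullman. Richman games. In {\em Games of No Chance}, pages 439--449, 1996.
\bibitem{MHC03} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. {\em Artificial Intelligence}, 147:5--34, 2003.
\bibitem{PSSW09} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson. Tug-of-war and the infinity Laplacian. {\em J. Amer. Math. Soc.}, 22:167--210, 2009.
\bibitem{SV01} G.~Shafer and V.~Vovk. {\em Probability and Finance: It's Only a Game!} Wiley, 2001.
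\bibitem{Tar51} A.~Tarski. {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Ven15} X.~Venel. Commutative stochastic games. {\em Math. Oper. Res.}, 40(2), 2015.
\bibitem{Zil16} B.~Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture $\mathrm{maxmin}=\lim v_n$. {\em Ann. Probab.}, 44(2), 2016.
\bibitem{WC26} $\varepsilon$-consistent Nash equilibria in weakly communicating multiplayer partially observable stochastic games with Borel payoffs. Preprint, arXiv:2612.34725, 2026.
\end{thebibliography}
\end{document}
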